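\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Ker}{\operatorname{Ker}}

\begin{document}

\title{Exponential Consensus at Any Rate over a Known, Bounded Dynamic Network: Scheduled Gains Need Only Controllability and Joint Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies identical linear agents under memoryless relative-state feedback, over a network with bounded measurable weights. For agents without stable modes, exponential consensus requires controllability and joint connectivity. Known sufficient conditions add a third requirement, which limits the instability of the agents. We prove that the third requirement disappears when the gain may vary in time and the network is known a finite time ahead. The two necessary conditions then yield every prescribed exponential rate, with a bounded, piecewise constant gain. One gain common to all agents suffices if the network is undirected or balanced, if it is directed and piecewise constant with a dwell time, or if the input matrix has full row rank. On every other bounded directed network it suffices that, in addition, individual agents can be muted on a schedule. No precompactness is assumed. For agents of order at least two on an undirected network with a periodic timetable of connected groups, we construct a periodic common gain that uses only the timetable and bounds on the weights. Examples show that, in general, a common gain can be neither constant nor chosen without preview, and that muting cannot be avoided on continuously varying directed networks.
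\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{greement} over a network whose links come and go is a basic task in distributed control. For single integrators the conditions are well understood. Exponential consensus holds when the links accumulated over every window of a fixed length connect the agents \cite{Moreau}, and this joint connectivity is also necessary \cite{AST}. For agents $\dot x_i=Ax_i+Bu_i$ one would like an equally simple answer, with one condition on the agent and one on the network.

For marginally stable agents on undirected switching networks such an answer is available \cite{SuHuang}. For unstable agents the known results contain a third condition. Qin and Yu \cite{QinYu} treat directed networks when $B$ has full row rank and the instability is weak. Wang, Zhu and Feng \cite{WZF} treat controllable agents on undirected networks with a dwell time. They require the growth rate of $e^{At}$ to stay below an exponent of the network. Chen, Liu and Huang \cite{CLH} recently obtained a bound of the same kind for leader-following consensus. Even with a single intermittent link, the rate that a constant gain can guarantee may be bounded \cite{ChitourSigalotti}.

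Ma, Qin, Anderson and Wang \cite{MQAW} asked for the weakest conditions under which a feedback gain can be designed for a given network. For undirected networks whose time shifts form a precompact set, they identified controllability and joint $(\delta,T)$-connectivity as necessary. They proved that these suffice when a \emph{synchronization index}, computed from the whole network signal, is at least one. They left open whether the index is needed, and what happens on directed networks.

We show that no such index is needed once the gain may be a function of time. The protocol is otherwise unchanged: each agent multiplies the weighted sum of its relative measurements by a matrix, and it stores and transmits nothing else. As in \cite{MQAW}, the gain is designed from knowledge of the network. All results assume bounded measurable weights. The contributions are as follows.
\begin{enumerate}
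\item For controllable agents on a jointly connected network, every exponential rate is achieved by a bounded scheduled gain, however unstable the agents are (Theorem~\ref{thm:suff}). The gain can be common to all agents on balanced networks, on directed piecewise constant networks with a dwell time, and on all networks if $B$ has full row rank. In the remaining cases some agents are also muted at scheduled times. For agents without stable modes, the two conditions are therefore necessary and sufficient (Corollary~\ref{cor:iff}).

\item In the common-gain cases, a finite list of gain profiles serves all networks with given bounds. Selecting a profile needs only a forecast of the accumulated weights, over a finite horizon and to finite accuracy (Theorem~\ref{thm:list}). This proof gives no estimate of the horizon or of the gain.

\item For $N$ controllable agents of order $n\ge2$ on an undirected network with a periodic timetable of connected groups, we give an explicit periodic common gain (Theorem~\ref{thm:table}). It works for all weights within known bounds. Its period is less than $(n+1)^{N-1}$ timetable periods, whatever the rate.
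\end{enumerate}
Section~\ref{sec:ex} shows that the first result is false for constant gains, for common gains chosen without preview, and for general directed networks without muting.

Time variation is a classical way to overcome the limits of constant feedback. It removes decentralized fixed modes \cite{AndersonMoore}, and it is the subject of Brockett's stabilization problem \cite{Brockett}. On a \emph{fixed} graph, varying step sizes give finite-time consensus of integrators \cite{Kibangou,HJOV}, and so do specially \emph{designed} graph sequences \cite{SLJJ}. Here the graph signal is prescribed, it may be disconnected at every instant, and no graph in it need ever appear twice. Our proof combines three known ideas: weak-$*$ compactness of persistent signals \cite{ChitourSigalotti,BonnetSigalotti}, controllability on Lie groups \cite{JurdjevicSussmann}, and the passage from invariant measures to uniform growth rates \cite{Schreiber,SturmanStark}. The key new step, Lemma~\ref{lem:zero}, produces an exactly vanishing time-ordered product from graphs that recur only approximately.

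Section~\ref{sec:problem} states the problem and Section~\ref{sec:compact} treats compact sets of networks. Section~\ref{sec:main} gives the consensus conditions. Proofs are in Section~\ref{sec:proofs}, examples in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:concl}.

\smallskip
\textit{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm and $\otimes$ is the Kronecker product. The vector of ones is $\mathbf 1$, and $f_1,\dots,f_n$ is the standard basis of $\R^n$. A piecewise constant function has finitely many pieces on each bounded interval. A product is \emph{time-ordered} if the times of its factors increase strictly from right to left.

\smallskip
\textit{Graph Basics}: The nodes are $1,\dots,N$, with $N\ge2$. The weight $w_{ij}(t)\ge0$ belongs to the edge from $j$ to $i$, and $w_{ii}=0$. The Laplacian $L(t)$ has off-diagonal entries $-w_{ij}(t)$ and zero row sums. The network is \emph{balanced} if $\mathbf 1^\top L(t)=0$ for all $t$; undirected networks are balanced. A \emph{spanning tree} is a directed tree in which every node is reachable from the root. If a graph contains one, then $0$ is an algebraically simple eigenvalue of its Laplacian \cite{RenBeard}.

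\section{Problem of Interest and Preliminary Observations}\label{sec:problem}

\subsection{System Model and Problem of Interest}
Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Consider
\begin{equation}\label{eq:sys}
\dot x_i=Ax_i+BK_i(t)\sum_{j=1}^N w_{ij}(t)(x_j-x_i),\quad 1\le i\le N.
\end{equation}
The gain is \emph{common} if $K_i(t)=K(t)$ for all $i$. The model of \cite{MQAW} has a constant common gain.

Put $d=N-1$. Let the columns of $R\in\R^{N\times d}$ be an orthonormal basis of $\mathbf 1^\perp$, and let $e=(R^\top\otimes I)x$. Then $\|e\|^2=\sum_i\|x_i-\bar x\|^2$, where $\bar x$ is the mean state.

\begin{definition}
System \eqref{eq:sys} achieves \emph{global uniform exponential consensus} (GUEC) with rate $\gamma>0$ if there is $C$ such that every solution satisfies $\|e(t)\|\le Ce^{-\gamma(t-s)}\|e(s)\|$ for all $t\ge s\ge0$.
\end{definition}

\textit{Problem of Interest}. Given $(A,B)$ and the network, decide whether bounded gains achieving GUEC exist, and find the attainable rates.

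\subsection{Analysis Framework}
The \emph{reduced Laplacian} $H(t)=R^\top L(t)R$ satisfies $R^\top L=HR^\top$. Under a common gain,
\begin{equation}\label{eq:err}
\dot e=\big(I\otimes A-H(t)\otimes BK(t)\big)e .
\end{equation}
Let $\Phi_{H,K}(t,s)$ be its transition matrix. We also use \eqref{eq:err} for matrix functions $H$ that do not come from a graph.

For a square matrix $H$ put $E(k,H)=e^{-kH}$ when $k\in\R$, and
\[
E(\infty,H)=\Pi(H)=\lim_{k\to+\infty}e^{-kH}
\]
when the limit exists. In that case $\Pi(H)$ is idempotent, and
\begin{equation}\label{eq:range}
\Pi(H)H=0,\qquad \Ran\big(E(k,H)-I\big)\subset\Ran H
\end{equation}
for all $k\in\R\cup\{\infty\}$.

The variable $z=(I\otimes e^{-At})e$ removes the free motion:
\begin{equation}\label{eq:z}
\dot z=-\big(H(t)\otimes e^{-At}BK(t)e^{At}\big)z .
\end{equation}
Write $\mathcal B(t)=\Ran(e^{-At}B)$. Let $t$ be a Lebesgue point of $H$ at which $\Pi(H(t))$ exists. A \emph{pulse} at time $t$ is a matrix
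\begin{equation}\label{eq:pulse}
I+\big(E(k,H(t))-I\big)\otimes bc^\top ,
\end{equation}
where $k\in\R\cup\{\infty\}$, $b\in\mathcal B(t)$ and $c^\top b=1$.

\begin{lemma}\label{lem:pulse}
Let $H$ be bounded and measurable, and let $(A,B)$ be controllable.
\begin{enumerate}
\item[(i)] Every time-ordered product of pulses at times in $[0,\tau)$ is a limit of transition matrices of \eqref{eq:z} over $[0,\tau]$ under piecewise constant gains.
\item[(ii)] Given finitely many proper subspaces of $\R^n$, for all $t$ outside a discrete set, $\mathcal B(t)$ contains a vector that lies in none of them.
\end{enumerate}
\end{lemma}

\subsection{Assumptions and Definitions}
\begin{assumption}\label{as:bdd}
The weights are measurable and take values in $[0,w^*]$ for some $w^*>0$.
\end{assumption}

\begin{definition}[cf.\ \cite{Moreau,AST}]
The network is \emph{jointly $(\delta,T)$-connected} if, for every $t\ge0$, the edges with $\int_t^{t+T}w_{ij}\ge\delta$ contain a spanning tree. It is \emph{jointly connected} if this holds for some $\delta,T>0$.
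\end{definition}

For undirected networks this is the notion used in \cite{MQAW}. The next assumption is needed only to keep the gain common.

\begin{assumption}\label{as:type}
At least one of the following holds.
\begin{enumerate}
\item[(a)] The network is balanced.
\item[(b)] The weights are piecewise constant, and any two switching instants are at least $h>0$ apart.
\item[(c)] $\operatorname{rank}B=n$.
\end{enumerate}
\end{assumption}

In cases (a) and (c) the weights may vary arbitrarily fast. In case (b) they may take infinitely many values.

\section{Compact Sets of Laplacian Matrix-Valued Functions}\label{sec:compact}

We use the weak-$*$ topology of $L^\infty$, in which bounded closed sets are compact and metrizable. Fix $T>0$ and define the shift $(\sigma H)(t)=H(t+T)$.

\begin{definition}
A set $\X\subset L^\infty([0,\infty);\R^{d\times d})$ is \emph{admissible} if it is weak-$*$ compact, $\sigma\X\subset\X$, and every $H\in\X$ satisfies:
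\begin{enumerate}
\item[(P1)] $\Pi(H(t))$ exists for almost every $t$;
\item[(P2)] the integral of $H$ over some bounded interval is invertible;
\item[(P3)] either $\operatorname{rank}B=n$, or $\Ran H(t)$ takes at most countably many values outside a null set of times.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:classes}
Fix $w^*,\delta,T'>0$. Among the jointly $(\delta,T')$-connected networks with weights in $[0,w^*]$, the reduced Laplacians of each of the following families form an admissible set:
\begin{enumerate}
\item[(a)] the balanced networks;
\item[(b)] the piecewise constant networks with a given dwell time $h$;
\item[(c)] all the networks, if $\operatorname{rank}B=n$;
\item[(d)] the networks in which, for each integer $j\ge0$, all rows of $L$ but one vanish throughout $[jT,(j+1)T)$.
\end{enumerate}
\end{lemma}

The following theorem is the core of the paper.

\begin{theorem}\label{thm:list}
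Let $(A,B)$ be controllable, $\X$ admissible and $\gamma>0$. There exist a multiple $\tau>0$ of $T$, a number $\eta>0$, and finitely many piecewise constant gains $K^1,\dots,K^M$ on $[0,\tau]$ with the following property. For every $H\in\X$ there is an index $l$ such that
\begin{equation}\label{eq:contract}
\|\Phi_{H',K^l}(\tau,0)\|\le e^{-\gamma\tau}
\end{equation}
for $H'=H$, and for every other $H'\in\X$ with
\begin{equation}\label{eq:metric}
\rho(H,H'):=\max_{0\le t\le\tau}\Big\|\int_0^t(H-H')\Big\|\le\eta .
\end{equation}
\end{theorem}

\begin{remark}
The list depends on $\X$ but not on the particular network. It is enough that, once in every $\tau$ time units, the agents receive one of $M$ indices, selected from a forecast in $\X$ of accuracy $\eta$.
\end{remark}

\begin{remark}
Take $n=1$, $A=0$ and $B=1$. The symmetric functions with $0\le H(t)\le w^*I$ and $\int_t^{t+T}H\ge\delta I$ for all $t$ form an admissible set. Hence every persistently excited gradient flow $\dot y=-k(t)H(t)y$ with known bounded $H$ can be given any exponential rate by a bounded scalar gain $k(t)$, if the gain may take both signs.
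\end{remark}

\section{Necessary and Sufficient Conditions for Exponential Consensus}\label{sec:main}

\subsection{Necessary Conditions for Exponential Consensus}
The necessary conditions of \cite{MQAW} remain necessary for scheduled gains and directed networks. The proof is a standard one.

\begin{theorem}\label{thm:nec}
Let Assumption~\ref{as:bdd} hold, and let all eigenvalues of $A$ have nonnegative real part. If \eqref{eq:sys} achieves GUEC with bounded measurable gains $K_i$, then $(A,B)$ is controllable and the network is jointly connected.
\end{theorem}

\subsection{Sufficient Conditions for Exponential Consensus}
No condition on the spectrum of $A$ appears in the converse.

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{as:bdd} hold, let $(A,B)$ be controllable, and let the network be jointly connected. Fix any $\gamma>0$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:type}, a bounded piecewise constant common gain $K(t)$ achieves GUEC with rate $\gamma$. If the network is periodic, $K$ can be taken periodic.
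\item[(ii)] Without Assumption~\ref{as:type}, rate $\gamma$ is achieved by gains $K_i(t)=\chi_i(t)K(t)$, where $K$ is bounded and piecewise constant, and each $\chi_i$ is piecewise constant with values in $\{0,1\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{as:bdd} hold, and let all eigenvalues of $A$ have nonnegative real part. The following are equivalent.
\begin{enumerate}
\item[(i)] $(A,B)$ is controllable and the network is jointly connected.
\item[(ii)] Some bounded measurable gains achieve GUEC.
\item[(iii)] Every rate $\gamma>0$ is achieved by some bounded piecewise constant gains.
\end{enumerate}
Under Assumption~\ref{as:type}, the equivalence also holds with common gains in (ii) and (iii).
\end{corollary}

\begin{remark}
Case (a) of Assumption~\ref{as:type} contains all the networks of \cite{MQAW}. Case (b) contains those of \cite{WZF}, and those of \cite{CLH}, where the leader is a node without incoming edges. The instability bounds in these papers concern constant gains. We remove them at the price of scheduling and preview, and our gains and overshoot constants may be very large.
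\end{remark}

In a scheduled network one often knows who can communicate, but not how well. For agents of order at least two this is enough.

A \emph{timetable} divides $[0,T)$ into intervals $I_1,\dots,I_p$ of positive length, called slots, and assigns to each slot a partition of the agents into groups. It is repeated with period $T$. It is \emph{connected} if the graph joining any two agents that share a group in some slot is connected. Given $0<w_*\le w^*$, a network is \emph{compatible} with the timetable if it is undirected, satisfies Assumption~\ref{as:bdd}, and at each time meets two conditions: no edge joins different groups, and each group is connected by edges of weight at least $w_*$.

\begin{theorem}\label{thm:table}
Let $(A,B)$ be controllable with $n\ge2$. Fix a connected timetable and bounds $0<w_*\le w^*$. There is an integer $\ell<(n+1)^{N-1}$ with the following property. For every $\gamma>0$, one piecewise constant common gain of period $\ell T$ achieves GUEC with rate $\gamma$ on all compatible networks.
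\end{theorem}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:pulse} and \ref{lem:classes}}

\begin{IEEEproof}[Proof of Lemma \ref{lem:pulse}]
(i) Write $b=e^{-At}Bu$. For finite $k$, apply the constant gain
\begin{equation}\label{eq:gain}
K=(k/\epsilon)\,uc^\top e^{-At}\quad\text{on }[t,t+\epsilon).
\end{equation}
Rescale this interval to $[0,1]$. Since $t$ is a Lebesgue point, the coefficient of \eqref{eq:z} converges in $L^1$ to $-kH(t)\otimes bc^\top$ as $\epsilon\to0$. The transition matrix thus converges to $\exp(-kH(t)\otimes bc^\top)$. This equals \eqref{eq:pulse}, because $bc^\top$ is idempotent. The case $k=\infty$ is a further limit. Between pulses take $K=0$, so that $z$ is constant.

(ii) Let $c\ne0$ be orthogonal to one of the subspaces. By controllability, the analytic function $c^\top e^{-At}B$ is not identically zero, so its zeros are isolated. Outside a discrete set of times, $\mathcal B(t)$ is therefore contained in none of the subspaces. It is then not contained in their union.
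\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:classes}]
All four families are bounded and invariant under $\sigma$. The bounds on the weights and the balance condition are weak-$*$ closed. For each $t$, the connectivity condition is a finite union, over spanning trees, of closed conditions. The same holds for the condition in (d) for each $j$. In (b), any sequence has a subsequence whose switching instants and values converge on bounded intervals, and the limit has dwell time $h$. Hence all four sets are compact.

The matrices $e^{-kL}$, $k\ge0$, are stochastic, so the eigenvalue $0$ of $L$ is semisimple. By Gershgorin's theorem the other eigenvalues have positive real part. Thus $e^{-kL}$ converges, and so does $e^{-kH}=R^\top e^{-kL}R$. This is (P1). The matrix $\int_0^{T'}L$ is the Laplacian of a graph with a spanning tree, which gives (P2).

For (P3), note that $\Ran H=R^\top\Ran L$. In (a), the identity $y^\top Ly=\frac12\sum w_{ij}(y_i-y_j)^2$ shows that $\Ker L^\top$ consists of the vectors constant on each connected component. So there are finitely many ranges. In (b), $H$ has countably many values. In (c) there is nothing to check. In (d), $\Ran L$ is zero or a coordinate axis.
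\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:list}}

We first show that typical members of $\X$ revisit their values approximately (Lemma~\ref{lem:rec}). For such members, first-order agents can be brought to agreement by finitely many pulses (Lemma~\ref{lem:zero}). Higher-order agents are handled one coordinate at a time (Lemma~\ref{lem:coord}). Compactness then gives a uniform rate.

\begin{lemma}\label{lem:rec}
Let $\mu$ be a $\sigma$-invariant Borel probability measure on $\X$. For $\mu$-almost every $H$, the following holds for almost every $t$. For each neighborhood $O$ of $H(t)$ and each $s$, the set $\{t'>s:H(t')\in O\}$ has positive measure.
\end{lemma}

\begin{IEEEproof}
Fix a countable base of open sets $O\subset\R^{d\times d}$. Let $\X_O$ consist of those $H\in\X$ for which $\{t\in[0,T]:H(t)\in O\}$ has positive measure. By Fatou's lemma, this condition defines a norm-open subset of $L^2(0,T)$. Such a set is a countable union of closed balls, which are weakly closed. Hence $\X_O$ is Borel.

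By Poincar\'e recurrence, for $\mu$-almost every $H$ and every $O$ in the base, $\sigma^jH\in\X_O$ holds for no $j$ or for infinitely many $j$. Fix such an $H$. For each $O$ of the first kind, discard the null set $\{t:H(t)\in O\}$. The remaining times have the stated property.
\end{IEEEproof}

Let $\mathcal T\subset[0,\infty)$ and $H:\mathcal T\to\R^{d\times d}$. A \emph{word after time $s$} is a product
\[
E(k_r,H(t_r))\cdots E(k_1,H(t_1)),
\]
where $s<t_1<\dots<t_r$ lie in $\mathcal T$ and $k_j\in\R\cup\{\infty\}$.

\begin{lemma}\label{lem:zero}
Suppose that $\Pi(H(t))$ exists for all $t\in\mathcal T$, and that some linear combination of the values of $H$ is invertible. Suppose also that each value of $H$ is a limit of values at times in $\mathcal T$ tending to infinity. Then, for every $s$, some word after time $s$ equals zero.
\end{lemma}

We use the following standard facts about a Lie algebra $\mathfrak g$ of real matrices that acts irreducibly on a space $V$. Let $G$ be the corresponding connected Lie group, with its Lie topology.
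\begin{itemize}
\item The algebra $\mathfrak g$ is the direct sum of its center and a semisimple ideal \cite[Ch.~I, \S6]{Bourbaki}. Hence $G=SZ$, with $S$ connected semisimple and $Z$ central. All elements of $S$ have determinant one.
\item Being linear, $S$ has finite center and a Cartan decomposition $S=\mathsf U\exp(\mathfrak a)\mathsf U$. Here $\mathsf U$ is a compact subgroup and $\mathfrak a$ is a commutative algebra, diagonalizable over $\R$ \cite[Chs.~VI, VII]{Knapp}. Write $V=\bigoplus_\lambda V_\lambda$ for its nonzero weight spaces, so that $a\in\mathfrak a$ acts on $V_\lambda$ as $\lambda(a)$.
\item The Weyl group $\mathsf W$ is finite and fixes no nonzero element of $\mathfrak a^*$. Each $\omega\in\mathsf W$ has a representative $n_\omega\in\mathsf U$, with $n_\omega V_\lambda=V_{\omega\lambda}$ \cite[Ch.~VI]{Knapp}. In particular, the weights in each $\mathsf W$-orbit sum to zero.
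\item By Schur's lemma, the matrices commuting with $\mathfrak g$ form a division algebra $\mathbb D$. It contains $Z$ and preserves each $V_\lambda$.
\end{itemize}

\begin{IEEEproof}[Proof of Lemma \ref{lem:zero}]
(\textbf{Part I: reduction.}) Choose a maximal chain $0=V^0\subset\dots\subset V^q=\R^d$ of subspaces invariant under all $H(t)$. The hypotheses pass to each quotient $V^j/V^{j-1}$. Suppose that each quotient is annihilated by words after arbitrarily late times. Apply such words for $j=q,q-1,\dots,1$ in succession. The resulting word is zero.

We may therefore assume that the values of $H$ act irreducibly on $V=\R^d$. Let $\mathfrak g$ be the Lie algebra they generate, and use the notation above.

(\textbf{Part II: exact realization of group elements.}) We claim that for every compact $\mathcal C\subset G$ and every $s$ there is $s'$ such that each element of $\mathcal C$ is a word with times in $(s,s')$.

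Choose values $H_1,\dots,H_q$ that span the linear hull of all the values. Their one-parameter subgroups generate $G$ \cite{JurdjevicSussmann}. The span of the matrices $gH_jg^{-1}$, $g\in G$, is an ideal that contains the generators, so it is $\mathfrak g$. Choose a basis $g_lH_{j_l}g_l^{-1}$, $1\le l\le r$, of this form. For fixed $g\in G$, the map
\[
\kappa\longmapsto g\prod_{l=1}^r g_l\,e^{-\kappa_lH_{j_l}}g_l^{-1}
\]
is a diffeomorphism from a neighborhood of $0\in\R^r$ onto a neighborhood of $g$ in $G$.

Write $g$ and each $g_l^{\pm1}$ as finite products of exponentials of the $H_j$. The map is then a finite product of factors $e^{-kH_j}$. In each factor, replace $H_j$ by a separate variable in $\mathfrak g$. The product is a smooth $G$-valued function of $\kappa$ and of these variables. By the inverse function theorem with parameters, its image as a function of $\kappa$ contains a fixed neighborhood of $g$ whenever all the variables are close enough to their original values.

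By hypothesis, such close values are taken by $H$ at increasing times after $s$. Thus a whole neighborhood of $g$ consists of words with one fixed list of times. Finitely many such neighborhoods cover $\mathcal C$, which proves the claim.

(\textbf{Part III: the limit projections.}) Fix $t\in\mathcal T$ with $H(t)\ne0$. By \eqref{eq:range}, the idempotent $\Pi(H(t))$ is not the identity, so it is singular. Write
\[
e^{-kH(t)}=u_k\,\zeta_k\exp(a_k)\,u_k',
\]
with $u_k,u_k'\in\mathsf U$, $\zeta_k\in Z$ and $a_k\in\mathfrak a$. Then $\det\zeta_k=\det e^{-kH(t)}\to0$. Let $k\to\infty$ along a sequence on which $u_k$ and $u_k'$ converge. Then $\zeta_k\exp(a_k)$ converges to a matrix
\[
D_t\in\mathsf U\,\Pi(H(t))\,\mathsf U
\]
that preserves every $V_\lambda$. Let $\Delta_t$ be the set of weights $\lambda$ for which $D_t$ vanishes on $V_\lambda$.

We show that $\Delta_t$ meets every $\mathsf W$-orbit $\mathcal O$ of weights. Restriction to $V_\lambda$ is an injective linear map on $\mathbb D$. Hence $e^{\lambda(a_k)}\zeta_k$ converges to some $\zeta^\lambda\in\mathbb D$, and $D_t=\zeta^\lambda$ on $V_\lambda$. Since the weights in $\mathcal O$ sum to zero,
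\[
\prod_{\lambda\in\mathcal O}\det\zeta^\lambda=\lim_k\,(\det\zeta_k)^{\#\mathcal O}=0 .
\]
A singular element of $\mathbb D$ is zero. So $\zeta^\lambda=0$ for some $\lambda\in\mathcal O$.

(\textbf{Part IV: a zero word.}) Some value of $H$ is nonzero, so $H(t)\ne0$ at arbitrarily late times. There are finitely many sets of weights. Hence one set $\Delta$ equals $\Delta_t$ at arbitrarily late times of this kind.

Choose one such time $t_\omega$ for each $\omega\in\mathsf W$, in increasing order for some enumeration of $\mathsf W$. By Part II we can space them so that every element of $\mathsf U$ is a word with times in each gap, including the gap between $s$ and the first time.

The matrix $n_\omega D_{t_\omega}n_\omega^{-1}$ preserves all weight spaces and vanishes on those with weights in $\omega\Delta$. By Part III, the sets $\omega\Delta$ cover all weights. Therefore
\[
\prod_{\omega\in\mathsf W}n_\omega D_{t_\omega}n_\omega^{-1}=0,
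\]
with the factors in time order. This product consists of the projections $\Pi(H(t_\omega))$, with elements of $\mathsf U$ between them and at both ends. Drop the leftmost element, which is invertible, and realize the others as words in the gaps. The result is a zero word after time $s$.
\end{IEEEproof}

For $z\in\R^d\otimes\R^n$, let $z^{(i)}=(I\otimes f_i^\top)z$ be its $i$-th coordinate block. Put $Z_i=\operatorname{span}\{f_i,\dots,f_n\}$. A pulse aimed at block $i$ generally disturbs the earlier blocks. The next lemma repairs this.

\begin{lemma}\label{lem:coord}
Let $(A,B)$ be controllable, and let a bounded measurable $H$ satisfy (P1) and (P3). The following holds for almost every $t$. For all $\epsilon>0$, $k\in\R\cup\{\infty\}$ and $1\le i\le n$, some time-ordered product of pulses at times in $[t,t+\epsilon)$ maps $\R^d\otimes Z_i$ into itself and, on this subspace, replaces $z^{(i)}$ by $E(k,H(t))z^{(i)}$.
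\end{lemma}

\begin{IEEEproof}
If $\operatorname{rank}B=n$, use one pulse with $b=c=f_i$. Otherwise, consider only Lebesgue points of $H$ at which $\Pi(H(\cdot))$ exists. Among these, almost every $t$ has two further properties. First, by Lemma~\ref{lem:pulse}(ii), $\mathcal B(t)$ contains a vector $b_0$ with nonzero first coordinate. Second, by (P3), $t$ is a density point of
\[
J=\{t':\Ran H(t')=\Ran H(t)\}.
\]

Split $J\cap(t,t+\epsilon)$ into consecutive parts of positive measure. By Lemma~\ref{lem:pulse}(ii), we can successively choose times $t_1<\dots<t_{i-1}$ in these parts, and vectors $b_j\in\mathcal B(t_j)$, such that:
\begin{itemize}
\item the first $i-1$ coordinates of $b_1,\dots,b_{i-1}$ form a basis of $\R^{i-1}$;
\item the first $i$ coordinates of $b_0,\dots,b_{i-1}$ form a basis of $\R^i$.
\end{itemize}
Indeed, each choice has to avoid only two proper subspaces.

Take $c_1,\dots,c_{i-1}\in Z_i^\perp$ with $c_j^\top b_l=1$ for $j=l$ and $c_j^\top b_l=0$ for $j\ne l$, where $1\le j,l<i$. Then
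\[
F=\prod_{j=1}^{i-1}(I-b_jc_j^\top)=I-\sum_{j=1}^{i-1}b_jc_j^\top
\]
is a projection onto $Z_i$. The second basis property gives $\nu:=f_i^\top Fb_0\ne0$. Put $c_0^\top=f_i^\top F/\nu$, so that $c_0^\top b_0=1$.

Let $z\in\R^d\otimes Z_i$. The pulse at time $t$ with data $(k,b_0,c_0)$ maps $z$ to $z+y\otimes b_0$, where
\[
y=\nu^{-1}\big(E(k,H(t))-I\big)z^{(i)}\in\Ran H(t).
\]
Follow it by the pulses at $t_j$ with data $(\infty,b_j,c_j)$. They fix $z$, because $c_j\perp Z_i$. Since $y\in\Ran H(t_j)$, by \eqref{eq:range} they map $y\otimes v$ to $y\otimes(I-b_jc_j^\top)v$ for every $v$. The final state is $z+y\otimes Fb_0$. It lies in $\R^d\otimes Z_i$, and its $i$-th block is $z^{(i)}+\nu y=E(k,H(t))z^{(i)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:list}]
For a fixed bounded gain, $\Phi_{H,K}(\tau,0)$ is weak-$*$ continuous in $H\in\X$. Indeed, along a convergent sequence the transition matrices are uniformly Lipschitz in time, and every uniform limit of them solves the limiting integral equation.

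For integers $\ell\ge1$ define
\[
\varphi_\ell(H)=\inf_K\|\Phi_{H,K}(\ell T,0)\|,
\]
where $K$ ranges over piecewise constant gains. These functions are upper semicontinuous. Concatenating gains, and taking $K=0$, gives
\begin{equation}\label{eq:sub}
\varphi_{\ell+\ell'}(H)\le\varphi_\ell(H)\,\varphi_{\ell'}(\sigma^\ell H),\qquad \varphi_1\le e^{\|A\|T}.
\end{equation}

(\textbf{Part I: typical networks.}) Let $\mu$ be an invariant probability measure on $\X$. We claim that $\mu$-almost every $H$ satisfies $\varphi_\ell(H)=0$ for some $\ell$.

Take $H$ as in Lemma~\ref{lem:rec}. Let $\mathcal T$ be the full-measure set of times at which $\Pi(H(t))$ exists and the conclusions of Lemmas~\ref{lem:rec} and~\ref{lem:coord} hold. The invertible integral in (P2) lies in the linear span of $H(\mathcal T)$. So Lemma~\ref{lem:zero} applies.

Choose $n$ zero words, each after the end of the previous one. Implement each factor of the $i$-th word on block $i$ by Lemma~\ref{lem:coord}, with $\epsilon$ smaller than the gaps between the times used. The $i$-th group of pulses maps $\R^d\otimes Z_i$ into $\R^d\otimes Z_{i+1}$, where $Z_{n+1}=0$. The whole product is therefore zero. Lemma~\ref{lem:pulse}(i) proves the claim.

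(\textbf{Part II: all networks.}) We show that $\varphi_q<e^{-\gamma qT}$ on all of $\X$ for some $q$. The argument follows the semi-uniform ergodic theorem \cite{Schreiber,SturmanStark}.

Suppose instead that for every $q$ some $H_q\in\X$ has $\varphi_q(H_q)\ge e^{-\gamma qT}$. Let $\mu_q$ be the uniform distribution on $\sigma^jH_q$, $0\le j<q$. Along a subsequence, $\mu_q$ converges weakly to an invariant probability measure $\mu$. By Part I, there is $\ell$ with $\alpha:=\mu\{\varphi_\ell=0\}>0$.

Fix $0<\epsilon<1$. The set $\{\varphi_\ell<\epsilon\}$ is open and has $\mu$-measure at least $\alpha$. For large $q$ in the subsequence, at least $\alpha q/2$ indices $j\le q-\ell$ thus satisfy $\varphi_\ell(\sigma^jH_q)<\epsilon$. Among them we can select at least $\alpha q/(2\ell)$ that are pairwise at least $\ell$ apart. By \eqref{eq:sub},
\[
e^{-\gamma qT}\le\varphi_q(H_q)\le e^{\|A\|qT}\epsilon^{\alpha q/(2\ell)} .
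\]
Since $\alpha$ and $\ell$ do not depend on $\epsilon$, this is false for small $\epsilon$.

(\textbf{Part III: a finite list.}) Put $\tau=qT$, with $q$ from Part II. The open sets $\{H:\|\Phi_{H,K}(\tau,0)\|<e^{-\gamma\tau}\}$ cover $\X$. A finite subcover gives $K^1,\dots,K^M$. On bounded subsets of $L^\infty(0,\tau)$, the metric $\rho$ in \eqref{eq:metric} induces the weak-$*$ topology. Any $\eta$ smaller than a Lebesgue number of the subcover gives \eqref{eq:contract}.
\end{IEEEproof}

\subsection{Proofs of Theorems \ref{thm:nec} and \ref{thm:suff}}

\begin{IEEEproof}[Proof of Theorem \ref{thm:nec}]
By linearity we may use complex solutions. If $(A,B)$ is not controllable, there is $v\ne0$ with $v^*A=\lambda v^*$ and $v^*B=0$. Then $v^*(x_1-x_2)$ is a constant times $e^{\lambda t}$, which does not decay.

Now let $C,\gamma$ be the GUEC constants. Choose $T$ with $\sqrt{2N}\,Ce^{-\gamma T}\le1/2$. Suppose that the edges with $\int_t^{t+T}w_{ij}\ge\delta$ contain no spanning tree for some $t$. Then there are disjoint nonempty node sets $S_1,S_2$ that none of these edges enters from outside.

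At time $t$, put $x_i=v$ on $S_1$ and $x_i=0$ elsewhere, where $v$ is a unit eigenvector of $A$. GUEC gives $\|x_i-x_j\|\le1/2$ at time $t+T$ for all $i,j$. If all edges entering $S_1$ or $S_2$ from outside were deleted, the states at that time would be $e^{AT}v$ on $S_1$ and $0$ on $S_2$. These are at distance at least one.

The gains are bounded, so the deletion changes the coefficient matrix by $O(\delta)$ in $L^1(t,t+T)$. By Gr\"onwall's inequality it changes the solution by $O(\delta)$, uniformly in $t$. For small $\delta$ this is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:suff}]
Let the network be jointly $(\delta,T)$-connected.

(i) By Lemma~\ref{lem:classes}, $H$ belongs to an admissible set. On $[j\tau,(j+1)\tau)$, use the gain that Theorem~\ref{thm:list} assigns to $H(\cdot+j\tau)$. The resulting gain is bounded, because the list is finite. Each full window contracts $e$ by $e^{-\gamma\tau}$, and growth within a window is uniformly bounded. This is GUEC with rate $\gamma$. If the network is periodic, first enlarge $T$ to a multiple of its period. The same gain then serves every window.

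(ii) Group the intervals $[jT,(j+1)T)$ into consecutive blocks of $N^N$ intervals. Each interval supports a spanning tree whose edges have integrated weight at least $\delta$. There are $N^{N-1}$ rooted trees on the nodes. So in each block, one tree is supported by at least $N$ intervals. On the $i$-th of these, for $1\le i\le N$, set $\chi_i=1$. In all other cases set $\chi_i=0$.

The network with weights $\chi_iw_{ij}$ accumulates that tree in each block. Hence it is jointly $(\delta,2N^NT)$-connected, and it belongs to family (d) of Lemma~\ref{lem:classes}. The argument of (i) gives a common gain $K$ for this network. Its closed loop is \eqref{eq:sys} with $K_i=\chi_iK$.
\end{IEEEproof}

Corollary~\ref{cor:iff} follows from Theorems~\ref{thm:nec} and~\ref{thm:suff}.

\subsection{Proof of Theorem \ref{thm:table}}

For every compatible network, $\Ran H(t)$ is the same subspace throughout slot $I_j$. Let $P_j$ be the orthogonal projection onto it. There is $\lambda_0>0$, depending only on $N$ and $w_*$, such that $H(t)\ge\lambda_0P_j$ in this slot. Since the timetable is connected, $\bigcap_j\Ker P_j=0$.

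Call a matrix \emph{realizable} on an interval if it is a limit of transition matrices of \eqref{eq:z} on that interval, uniformly over all compatible networks, under piecewise constant gains that do not depend on the network. Products of matrices realizable on consecutive intervals are realizable.

(\textbf{Part I: pulses that ignore the weights.}) Let $t$ be interior to an occurrence of $I_j$, and apply \eqref{eq:gain} with $k>0$. As $\epsilon\to0$, the transition matrix differs by a uniformly vanishing amount from $I+(\Psi-I)\otimes bc^\top$. Here $\Psi$ is the transition matrix of $\dot y=-(k/\epsilon)H(s)y$ over $[t,t+\epsilon]$. We have $\|\Psi-(I-P_j)\|\le e^{-k\lambda_0}$. Letting $k\to\infty$ shows that $I-P_j\otimes bc^\top$ is realizable.

Consequently, within any occurrence of $I_j$ we can realize
\[
M_j(F)=I+P_j\otimes(F-I),
\]
for every time-ordered product $F=\prod_l(I-b_lc_l^\top)$ with $b_l\in\mathcal B(t_l)$, $c_l^\top b_l=1$ and times $t_l$ interior to that slot.

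(\textbf{Part II: over-relaxation.}) For any $v\ne0$ and $\beta\in\R$, such an $F$ can be chosen with $Fv=\beta v$.

By Lemma~\ref{lem:pulse}(ii), choose $b_1,\dots,b_n$ at increasing times in the slot so that any $n$ of the vectors $v,b_1,\dots,b_n$ are independent. Then $v=\sum_lv_lb_l$ with all $v_l\ne0$. If $\beta=0$, take $c_1,\dots,c_n$ dual to $b_1,\dots,b_n$, so that $F=0$.

If $\beta\ne0$, let the $l$-th factor change the $l$-th coordinate of the current vector from $v_l$ to $\beta v_l$. If $y$ is the current vector, this requires $c_l^\top b_l=1$ and $c_l^\top y=(1-\beta)v_l$. All coordinates of $y$ are nonzero and $n\ge2$, so $y$ and $b_l$ are independent. Hence such a $c_l$ exists.

(\textbf{Part III: induction over the slots.}) Let $Q_j$ be the orthogonal projection onto $U_j=\bigcap_{l\le j}\Ker P_l$, with $U_0=\R^d$. Put $d_j=\dim U_{j-1}-\dim U_j$. We show that $Q_j\otimes I$ is realizable on any $\ell_j$ consecutive periods, where $\ell_0=0$ and
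\[
\ell_j+1=(nd_j+1)(\ell_{j-1}+1).
\]

Assume this for $j-1$. The symmetric operator $Q_{j-1}P_jQ_{j-1}$ on $U_{j-1}$ has kernel $U_j$, and it has at most $d_j$ distinct positive eigenvalues. Let $Y$ be its eigenspace for an eigenvalue $\lambda$. The matrix
\[
(Q_{j-1}\otimes I)\,M_j(F)\,(Q_{j-1}\otimes I)
\]
preserves $Y\otimes\R^n$ and acts there as $I\otimes\big(I+\lambda(F-I)\big)$. For $\lambda=0$ this is the identity. For $\lambda>0$, Part II with $\beta=1-1/\lambda$ makes $I+\lambda(F-I)$ annihilate any chosen vector.

Choose that vector to be a nonzero vector in the range of the $n\times n$ product accumulated so far on $Y$. The rank of that product then drops. After at most $n$ steps it is zero, and it stays zero. Treat the positive eigenvalues in turn. We obtain $Q_j\otimes I$ from at most $nd_j$ factors $M_j(F)$, each taking one period, separated and enclosed by factors $Q_{j-1}\otimes I$. This takes at most $nd_j+(nd_j+1)\ell_{j-1}=\ell_j$ periods, which completes the induction.

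Finally, $Q_p=0$ and $\sum_jd_j=N-1$. So the zero matrix is realizable on $[0,\ell T]$, where $\ell=\ell_p$ and
\[
\ell+1=\prod_j(nd_j+1)\le(n+1)^{N-1}.
\]
Choose a gain with $\|\Phi_{H,K}(\ell T,0)\|\le e^{-\gamma\ell T}$ for all compatible networks. Repeating it periodically proves the theorem. \hfill$\blacksquare$

\section{Examples}\label{sec:ex}

\begin{example}[An explicit schedule]
Take three agents with
\[
A=\begin{bmatrix}a&1\\0&a\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\]
where $a$ is arbitrary. Let the undirected edge $\{1,2\}$ be active on $[0,1)$ and the edge $\{2,3\}$ on $[1,2)$, with period $2$. The active weight may vary arbitrarily in $[w_*,w^*]$.

At the times $0,\frac12,1,\frac32$ of each period, apply the gain $(k/\epsilon)[\theta\ \ 1]$ for a duration $\epsilon$, with
\[
\theta=2,\quad 0,\quad \tfrac{17}{6},\quad -\tfrac25,
\]
respectively. At other times use zero gain. The parameter $a$ only multiplies the transition matrix by $e^{at}$, so we compute with $a=0$.

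Let $\epsilon\to0$ and then $k\to\infty$. Each pulse sets the relative velocity on the active edge to $-\theta$ times the relative position. The two slots act as $(I-P_1)\otimes X$ and $(I-P_2)\otimes X+P_2\otimes X'$, where
\[
X=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad X'=\begin{bmatrix}-1/2&0\\-1/6&0\end{bmatrix}.
\]
At $t=1$ the state lies in $\Ker P_1\otimes\R^2$. A unit vector $y\in\Ker P_1$ has $\|P_2y\|^2=3/4$. Each further period therefore acts on this subspace by
\[
\tfrac14X(X+3X')=\tfrac14\begin{bmatrix}-1&2\\-1/2&1\end{bmatrix},
\]
whose square is zero. Hence $\Phi_{H,K}(6,0)\to0$. Large $k$ and small $\epsilon$ give any prescribed rate, for any $a$.
\end{example}

\begin{example}[Scheduling and preview are needed]
Take three agents. In each interval $[j,j+1)$ activate one undirected edge of weight one, different from the previous edge. Every such network has dwell time one and is jointly $(1/2,2)$-connected.

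Let $v^*A=\lambda v^*$ with $v\ne0$ and $\operatorname{Re}\lambda\ge\ln2$, and put $y_i=v^*(x_i-\bar x)$. Under any common gain, both $\bar x$ and the isolated agent move freely. So while agent $i$ is isolated, $y_i$ is multiplied by $e^\lambda$. Since $y_1+y_2+y_3=0$, at the end of the interval another agent $l$ has $|y_l|\ge|y_i|/2$. Isolate $l$ next. At integer times, the modulus of $y$ at the isolated agent then never decreases.

Thus any rule that chooses a common gain from the past and present edges fails on one of these networks. Moreover, a single network containing every allowed finite edge sequence admits no constant common gain achieving GUEC. For controllable $(A,B)$, Theorem~\ref{thm:suff} gives every rate on that same network. So some third condition is unavoidable for the constant gains of \cite{MQAW}, and none is needed for scheduled gains.
\end{example}

\begin{example}[Assumption \ref{as:type} cannot be dropped for common gains]
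Take three harmonic oscillators,
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Put $\theta_i=2\pi i/3$, $\phi_i=(-\sin\theta_i,\cos\theta_i)^\top$ and
\[
\xi_i(t)=\phi_i^\top e^{-At}B=\cos(t-\theta_i).
\]
For $i\ne j$ let $w_{ij}=\max\{\xi_i\xi_j,0\}\,|\xi_j|$. These weights are periodic and Lipschitz. Every edge is present during part of each period, so the network is jointly connected.

The products $\xi_iw_{ij}$ are symmetric in $i$ and $j$. For any common gain, therefore,
\[
\frac{d}{dt}\sum_i\phi_i^\top e^{-At}x_i=\sum_{i,j}\xi_iw_{ij}K(t)(x_j-x_i)=0 .
\]
Since $\sum_i\phi_i=0$ and $e^{-At}$ is orthogonal, the conserved quantity is bounded in modulus by $\sqrt3\,\|e\|$. It is nonzero for $x_i(0)=\phi_i$. Hence no common gain gives consensus, although the agents are controllable and neutrally stable. With muting, Theorem~\ref{thm:suff}(ii) gives every rate.
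\end{example}

\section{Conclusion}\label{sec:concl}

On a known network with bounded weights, controllability and joint connectivity give exponential consensus at every rate under memoryless scheduled feedback. For agents without stable modes they are also necessary. The gain can be common to all agents under Assumption~\ref{as:type}, which covers every undirected network and every directed piecewise constant network with a dwell time. Scheduled muting covers the remaining cases.

Two questions remain open. Theorem~\ref{thm:list} does not quantify the preview or the gain that a given rate requires, and the horizon bound in Theorem~\ref{thm:table} is exponential in $N$. We also do not characterize the continuously varying directed networks that admit a common gain without muting when $\operatorname{rank}B<n$.

\end{document}
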